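# Finite Width Can Beat the Mean-Field Limit: Polylogarithmic-Time Recovery of Even Single-Index Models with an Auxiliary Task

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a failure of propagation of chaos can be the reason a network finds a feature. We study population gradient flow on a two-layer network with Gaussian inputs, uniform initialization on the sphere, and a smooth increasing activation whose Hermite coefficients do not vanish. The target is an even polynomial of one direction $\theta$, plus an auxiliary polynomial $h$ of three coordinates orthogonal to $\theta$. The even polynomial has any information exponent $k\ge4$ and satisfies a sign condition.

For every $K$ we construct $h$, independent of $\theta$ and of the dimension $d$, with the following property. At a suitable output scale $1/\mathrm{polylog}(d)$, a network of any width between a large constant and $d^K$ brings a constant fraction of its neurons close to $\pm\theta$ in time $\mathrm{polylog}(d)$, with probability close to one. On the same problem, one neuron needs time $d^{k/2-1}/\mathrm{polylog}(d)$, and the mean-field limit needs time at least $d/\mathrm{polylog}(d)$. The results concern the time needed to recover $\theta$, and make no claim about sample complexity or the final loss.

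## 1 Introduction

We use the model of Glasgow and Bruna [7] and Glasgow, Wu and Bruna [9]. A distribution $\rho$ of neurons on $\mathbb S^{d-1}$ defines $f_\rho(x):=\mathbb E_{w\sim\rho}\sigma(w^\top x)$. The inputs are $x\sim N(0,I_d)$, and the labels are

$$y=\phi(\theta^\top x)+h(x_1,x_2,x_3),\tag{1.1}$$

where the unit vector $\theta$ is orthogonal to the first three coordinates. The network output is $\kappa f_\rho$ for a scale $\kappa\in(0,1]$. We run projected gradient flow on $\frac1{2\kappa}\mathbb E(\kappa f_\rho(x)-y)^2$, where the prefactor makes the velocities of order one.

Write $w=(u,z)\in\mathbb R^3\times\mathbb R^{d-3}$ and $\alpha=\theta^\top w$, and regard $\theta$ also as a vector in $\mathbb R^{d-3}$. Let $\sigma_j,\phi_j$ be the coefficients of $\sigma,\phi$ in the orthonormal Hermite basis, and set

$$q(s):=\sum_j\sigma_j^2s^j,\qquad Q(\alpha):=\sum_j\sigma_j\phi_j\alpha^j,\qquad G(u):=\mathbb E_x\,h(x_1,x_2,x_3)\sigma(w^\top x).$$

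With $P_w$ the projection orthogonal to $w$, each neuron moves by

$$\dot w=P_w\Big[\nabla G(u)+Q'(\alpha)\theta-\kappa\,\mathbb E_{w'\sim\rho_t}\,q'(w^\top w')w'\Big].\tag{1.2}$$

The mean-field flow $\rho_t^{\rm MF}$ starts from the uniform distribution. The width-$m$ flow $\hat\rho^m_t=\frac1m\sum_i\delta_{w_i(t)}$ starts from $m$ independent uniform neurons.

Propagation of chaos (PoC) bounds the distance between these flows. It is normally used to transfer a learning guarantee from infinite to finite width, and the gap between them is treated as an error. We ask whether the gap can be useful.

**Question 1.** *From the uniform initialization and with an ordinary activation, can finite networks find $\theta$ in time $\mathrm{polylog}(d)$ when the mean-field flow needs time $d^{\Omega(1)}$? Can they do so at arbitrarily large information exponent?*

**Assumption 1.**

1. The activation $\sigma$ is smooth, with derivatives of polynomial growth. Also $\sigma'>0$, and $\sigma_j\ne0$ for all $j\ge1$.
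2. The link $\phi$ is an even polynomial whose lowest nonzero Hermite coefficient has degree $k\ge4$, and $Q'>0$ on $(0,1]$.

The first item holds for the shifted sigmoid, for all but countably many shifts. It implies $q'>0$ on $[-1,1]$, because $q'(s)=\mathbb E\,\sigma'(g)\sigma'(g')$ for standard Gaussians $g,g'$ with correlation $s$. The sign condition in the second item holds whenever $\sigma_j\phi_j\ge0$ for all $j$, for example for $\phi=\mathrm{sign}(\sigma_k)\mathrm{He}_k$. It implies $Q'(\alpha)\ge c\alpha^{k-1}$ on $[0,1]$.

**Theorem 1.** *Suppose Assumption 1 holds, and fix $K\ge1$ and $\varepsilon\in(0,1)$. There are a polynomial $h$ and constants $p,c>0$, independent of $d$, $m$ and $\theta$, such that the following hold for $\kappa=(\log d)^{-p}$ and all large $d$.*

1. ***Finite width.** Let $m\le d^K$. With probability at least $1-2e^{-m/300}-o_d(1)$, at least $cm$ neurons satisfy*
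$$|\theta^\top w_i(t)|\ge1-\varepsilon\qquad\text{for all }t\ge(\log d)^{p+2}.$$
2. ***Infinite width.** For all $t\le cd/\log^2d$, we have $\mathbb E_{w\sim\rho_t^{\rm MF}}(\theta^\top w)^2\le5\log^2(d)/d$.*
3. ***One neuron.** If $m=1$, then with probability $1-o_d(1)$, we have $|\theta^\top w(t)|\le2\log(d)/\sqrt d$ for all $t\le c(d/\log^2d)^{k/2-1}$.*

**Corollary 2.** *On the event in Theorem 1(1), there is a constant $c'>0$ such that*
$$\|f_{\rho_t^{\rm MF}}-f_{\hat\rho^m_t}\|_{L^2}\ge c'\qquad\text{for all }(\log d)^{p+2}\le t\le cd/\log^2d.$$

*Proof.* We have $\mathbb E_xf_\rho(x)\phi(\theta^\top x)=\mathbb E_\rho Q(\alpha)$ and $Q\ge0$. This correlation is at least $cQ(1-\varepsilon)$ for $\hat\rho_t^m$, and it is $o(1)$ for $\rho_t^{\rm MF}$. Now apply Cauchy–Schwarz. □

Thus the recovery time is not monotone in the width. Moreover, a PoC bound $\mathcal F/\tilde\Omega(m)$ of the kind sought in [7, Question 1] requires $\mathcal F\ge d^K/\mathrm{polylog}(d)$ on this problem, already at polylogarithmic time.

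**Remark 1 (Scope).** The polynomial $h$ is specially constructed. It depends on $\sigma,\phi,K,\varepsilon$, and its degree and coefficients are very large. It carries no information about $\theta$: a learner could create it by appending three independent Gaussian coordinates to the input. The flow amplifies a polynomially small signal, so the theorem does not conflict with lower bounds on sample complexity. Finally, (1.2) is the flow of [7] for the labels $y/\kappa$, up to a rescaling of time by a polylogarithmic factor, which does not affect the separation.

**Notation.** We write $L:=\log d$ and $\mathbb E_j:=\frac1m\sum_j$. Constants $C,c>0$ do not depend on $d$, $m$ or $p$ unless stated. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le L^CY$ for such a constant $C$. Hence $\tilde O(\kappa^{c})$ is smaller than any prescribed power of $1/L$ once $p$ is large. For an array $\xi=(\xi_i)_{i\le m}$ we use the norm $\|\xi\|:=\max_i|\xi_i|$ and the induced operator norm.

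### 1.1 Propagator Approach

At width $m$, the $z$-component of (1.2) reads

$$\dot z_i=D_t(i)z_i-(H_tz)_i+Q'(\alpha_i)\theta,\qquad(H_tz)_i:=\kappa\,\mathbb E_j\,q'(w_i^\top w_j)z_j,\tag{$\star$}$$

where, with $r(u):=-u^\top\nabla G(u)$,

$$D_t(i):=r(u_i)-\alpha_iQ'(\alpha_i)+\kappa\,\mathbb E_j\,q'(w_i^\top w_j)\,w_i^\top w_j.\tag{1.3}$$

Here $D_t$ is diagonal and $H_t$ is PSD, as in [7, Question 2]. Let $J_{t,s}$ and $\Psi_{t,s}$ be the solution maps of $D_t$ and $D_t-H_t$. We use the Volterra formulation from [7, 9]:

$$\Psi_{t,s}=J_{t,s}-\int_s^tJ_{t,\tau}H_\tau\Psi_{\tau,s}\,d\tau.\tag{1.4}$$

In those works, incoherence assumptions keep the integral under control. In our problem the integral dominates, and it makes $\Psi$ nearly rank one.

### 1.2 Earlier Work

Glasgow, Wu and Bruna [9] prove PoC at polynomial width for well-specified single-index models that take time $d^{\Theta(k)}$ to learn. Glasgow and Bruna [8] obtain uniform-in-time bounds when the loss decays quickly. The manuscript [7] points out, in its question Q3.3, that clustering near saddles can destroy incoherence, and it gives unstable abstract systems $(D_t,H_t)$. That scenario is our starting point. We do not settle whether stability of individual neurons suffices for PoC, since in our example $J$ itself grows by a power of $d$.

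The closest result we know is due to Wang and Yang [13]. With two training inputs and specially chosen initial laws, they show that a finite network can reach a tolerance that shrinks with the width sooner than its limit does. Amplification of sampling noise is also known for Vlasov systems [10]. Theorem 1 concerns feature learning in high dimension from the uniform initialization, and separates polylogarithmic from polynomial time at a fixed accuracy.

The information exponent [2] and the leap [1] describe the slow escape of individual neurons. Known ways around them include smoothing or coupled replicas [3, 4], very large steps [5], and batch reuse [6, 12]. We keep population gradient flow and change the labels by a term unrelated to $\theta$. Parity also plays a role in the harmonic analysis of single-index models in [11].

### 1.3 Contributions and Outline

**Lower bounds.** Section 2 proves items 2 and 3 of Theorem 1, for every $h$. The obstruction at infinite width is that the mean-field flow preserves the reflection $\alpha\mapsto-\alpha$.

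**Fast recovery.** Item 1 is proved in three steps.

- Section 3 constructs $h$. All neurons first collapse towards $\{z=0\}$ and split into two groups, one of which contracts faster. Part of the faster group later reaches a saddle at which $z$ expands.
- Section 4 shows that the faster group forgets its own $z$-coordinates and inherits the empirical mean of the slower group. This mean vanishes at infinite width. At finite width it gives the expanding neurons one common random direction $v$, with very high precision.
- Section 5 shows that the target tilts each of these neurons slightly towards $\theta$, by an amount that depends on when the neuron expanded. The differences between them therefore point along $\theta$. Their mutual repulsion amplifies these differences exponentially.

## 2 Lower Bounds

**Proposition 3.** *Under Assumption 1, items 2 and 3 of Theorem 1 hold for every polynomial $h$ and every $\kappa\le1$.*

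*Proof.* Write $z=\alpha\theta+z_\perp$. By uniqueness of the flow, $\rho_t^{\rm MF}$ is invariant under $\alpha\mapsto-\alpha$ and under orthogonal maps of $z_\perp$. Averaging over the signs of $\alpha'$ and $z'_\perp$ gives

$$|\mathbb E\,q'(w^\top w')\alpha'|\le C|\alpha|\,\mathbb E\alpha'^2,\qquad|\mathbb E\,q'(w^\top w')z_\perp^\top z'_\perp|\le C\,\mathbb E(z_\perp^\top z_\perp')^2\le C|z_\perp|^2/d.$$

The diagonal term acts equally on $\alpha$ and $z_\perp$. Hence $R:=|\alpha|/|z_\perp|\ge|\alpha|$ satisfies

$$\tfrac d{dt}\log R\le C\big(R^{k-2}+\mathbb E\alpha'^2+1/d\big).$$

Initially $R\le L/\sqrt d$ outside a set of mass $1/d$. As long as the remaining neurons have $R\le2L/\sqrt d$, we have $\mathbb E\alpha'^2\le5L^2/d$, and the right side is at most $CL^2/d$. So this lasts for time $cd/L^2$.

For $m=1$, the projection removes the interaction term. Then $\frac d{dt}\log R\le CR^{k-2}$, which gives item 3. □

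## 3 Fast Recovery I: The Auxiliary Landscape

### 3.1 Construction

Put $n:=|z|$. Under $G$ alone, the point $(u,n)\in\mathbb S^3$ follows

$$\dot u=\nabla G(u)+r(u)u,\qquad\dot n=r(u)n.\tag{3.1}$$

**Proposition 4.** *For every $N\ge1$ there is $C_N$ such that, for all sufficiently large $\Lambda$, there are a polynomial $G$ and $\gamma>0$ with the following properties.*

1. *$\partial_2G$ is divisible by $u_2$, and $\partial_3G$ by $u_3$. The restriction of (3.1) to $\{n=0\}$ is $C_N$-Lipschitz.*
2. *The following points of $\{n=0\}$ are equilibria, with the listed linear rates.*

| Point | Position | Rates within $\{n=0\}$ | Rate of $n$ |
|---|---|---|---|
| $\mathsf P$ | $\mathbf e_1$ | $u_2:1,\quad u_3:-N$ | $-\Lambda$ |
| $\mathsf A$ | $-\mathbf e_2$ | $u_1:-1,\quad u_3:-1$ | $1-\Lambda$ |
| $\mathsf B$ | $\mathbf e_2$ | $u_1:-1,\quad u_3:1$ | $-\Lambda$ |
| $\mathsf E'$ | $-\mathbf e_3$ | $u_1:-2,\quad u_2:-1$ | $-\Lambda$ |
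| $\mathsf E$ | $\mathbf e_3$ | $u_1:-2,\quad u_2:-1$ | $\gamma$ |

3. *The orbit of $(u,n)=(0,1)$ converges to $\mathsf P$. The unstable branches of $\mathsf P$ converge to $\mathsf A$ and $\mathsf B$, and those of $\mathsf B$ converge to $\mathsf E'$ and $\mathsf E$. The branch $n>0$ of $\mathsf E$ converges to a sink $\mathsf M$, at which $n>1-\varepsilon/2$ and all eigenvalues are below $-2\gamma$.*
4. *$r\le\gamma$ on the unit ball.*

*Proof.* We first build a $C^5$ function, in polar coordinates $u=s\eta$. On $\mathbb S^2$ let

$$g(\eta):=N+\tfrac12\eta_2^2+\beta(\eta)\eta_3^2.$$

Here $\beta\in[-N/2,1]$ is smooth, even in $\eta_3$, and even in $\eta_2$ near $\{\eta_2=0\}$. It equals $-N/2$ near $\mathbf e_1$, equals $0$ near $-\mathbf e_2$, and equals $1$ near the half-circle $\{\eta_1=0,\eta_2\ge0\}$. The gradient ascent flow of $g$ has the required rates and connections within $\{n=0\}$.

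Let $R(\eta)\in[\Lambda-1,\Lambda]$ be smooth and even in $\eta_3$. Take it equal to $\Lambda-1$ near $-\mathbf e_2$, and to $\Lambda$ outside a small neighborhood of that point. Set

$$G_0(u):=g(\eta)\,s^{R(\eta)/g(\eta)}+b_1u_1\chi_0(s)+b_2F(s)\beta_2(\eta).$$

The first term is $C^5$ for large $\Lambda$. It equals $g$ on the sphere, and it contributes $-Rs^{R/g}\le0$ to $r$.

In the second term, $\chi_0$ is a smooth cutoff equal to $1$ on $[0,\varepsilon/8]$ and to $0$ beyond $\varepsilon/4$. For small $b_1>0$ we have $\partial_1G_0>0$ on the segment $[0,\mathbf e_1]$. So the orbit of $(0,1)$ converges to $\mathsf P$.

In the third term, $F$ is smooth and vanishes on $[0,\varepsilon/4]$ and at $1$. It has $F'(\varepsilon/2)=0$, $F''(\varepsilon/2)\le-4$, and $F'<0$ on $(\varepsilon/2,1]$. We also require that $-sF'(s)$ attain its maximum, $1$, only at $s=1$, with positive derivative there. The bump $\beta_2\in[0,1]$ is rotationally symmetric about $\mathbf e_3$, supported in $\{\eta_3>1/2\}$, and equal to $1$ only at $\mathbf e_3$. We choose it sharp enough that $\nabla^2(F\beta_2)\preceq-4I$ at $\frac\varepsilon2\mathbf e_3$.

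Take $b_2$ large and put $\gamma:=b_2-\Lambda$. The flow leaves $\mathsf E$ along the $u_3$-axis and converges to a sink near $\frac\varepsilon2\mathbf e_3$, with eigenvalues below $-2b_2$. The function $r$ has its unique maximum $\gamma$ at $\mathbf e_3$, with positive radial derivative and negative definite tangential Hessian. So $G_0$ satisfies items 2–4. It also has $\partial_2G_0=0$ on $\{u_2=0\}$ and $\partial_3G_0=0$ on $\{u_3=0\}$.

Approximate $G_0$ in $C^5$ by a polynomial, and delete the monomials of degree exactly one in $u_2$ or in $u_3$. By the last property of $G_0$, the result is still close to $G_0$ in $C^3$. A further small correction, within the same linear space of polynomials, matches the 2-jets of $G_0$ at the five listed points, since these are finitely many continuous linear constraints.

Items 1, 2 and 4 now hold. Each orbit in item 3 ends at a hyperbolic sink of the flow restricted to one of the invariant sets $\{u_2=u_3=0\}$, $\{u_3=n=0\}$, $\{n=0\}$ or $\mathbb S^3$. So item 3 persists as well. □

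### 3.2 Parameters and Initialization

Take $K_1:=K+6$ and $N:=8(k+1)K_1$. Take $\Lambda$ large in terms of $N$ and $C_N$, and let $G$ be given by Proposition 4. Since every $\sigma_j$ is nonzero, any polynomial in $u$ arises from a polynomial $h$, up to an additive constant. We choose $h$ to produce $G/\delta$, for a small constant $\delta$.

Rescaling time by $\delta$ restores $G$ and multiplies $Q$ and $q$ by $\delta$. We keep the same symbols, and so may assume that the coefficients of $Q$ are as small as we wish in terms of $G$. The exponent $p$ is chosen last.

Define the times

$$t_c:=L/4,\qquad t_0:=L/2,\qquad W:=(N+1)L/2,\qquad t_1:=t_0+W.$$

We use three envelopes. The first is $\omega_2(t):=e^{t-t_0}$. The second is $\omega_3(t):=d^{-1/2}e^{-Nt}$ for $t\le t_0$, and $\omega_3(t):=e^{t-t_1}$ afterwards. The third, $\omega$, has $\omega(0)=1$ and logarithmic derivative

$$-\Lambda\ \text{ on }[0,t_0],\qquad1-\Lambda\ \text{ on }[t_0,t_1],\qquad\gamma\ \text{ after }t_1.$$

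Define $t_2>t_1$ by $\omega(t_2)=\omega(t_c)=d^{-\Lambda/4}$. Then $t_2-t_1=\Theta(L)$ and $\omega(t_1)\le e^{-W}\omega(t_2)$.

Call neuron $i$ *regular* if $|u_{i,2}(0)|,|u_{i,3}(0)|\ge L^{-11}/\sqrt d$. Let $\mathcal A$ be the set of regular neurons with $u_{i,2}(0)<0$, and $\mathcal B$ the set of those with $u_{i,2}(0),u_{i,3}(0)>0$. Put

$$T_i:=-(N+1)\log|u_{i,2}(0)|-\log|u_{i,3}(0)|+c_*,$$

where the constant $c_*$ is fixed in Lemma 7. Call two neurons *separated* if $|T_i-T_j|\ge1/L$. We work on the following event:

- **(E1)** $|u_i(0)|,|\alpha_i(0)|\le L/\sqrt d$ for all $i$.
- **(E2)** At most $L^{-10}m$ neurons are irregular, and $|\mathcal A|,|\mathcal B|\ge m/5$.
- **(E3)** At most a fraction $L^{-1/2}$ of the pairs $i\ne j$ are not separated.

A neuron is irregular with probability $O(L^{-11})$. A pair fails to be separated with probability $O(1/L)$, because $\log|u_3|$ has bounded density given $u_2$. By Gaussian tails and the inequalities of Markov and Hoeffding, the event has probability at least $1-2e^{-m/300}-o(1)$. We may assume $m\ge20$, since the bound is otherwise vacuous.

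Fix a small ball $\mathcal N\subset\mathbb S^{d-1}$ around $\mathsf A$. All neurons ascend the same time-dependent potential, whose Hessian on $\mathcal N$ is at most $-1/2$. Thus $\mathcal N$ is forward invariant, and neurons in it approach each other at rate at least $1/2$. They converge exponentially to within $O(\kappa)$ of $\mathsf A$. The same holds near $\mathsf E'$.

### 3.3 Bounds for All Neurons

By Proposition 4(1), the coordinates $u_2$ and $u_3$ also satisfy ($\star$), with the same $H_t$, with their own diagonal terms, and with no source.

**Lemma 5.** *For $s\le t\le t_2$,*

$$\|J_{t,s}\|,\|\Psi_{t,s}\|\lesssim\frac{\omega(t)}{\omega(s)},\qquad\|\Psi_{t,s}-J_{t,s}\|\lesssim\kappa\,\frac{\omega(t)}{\omega(s)},\qquad\|z(t)\|\lesssim\omega(t).$$

*The same bounds hold for $u_2$ with $\omega_2$ up to time $t_0$, and for $u_3$ with $\omega_3$ up to time $t_1$. If $t\le t_1$ and $w_i(t)\notin\mathcal N$, then $J_{t,s}(i)\lesssim e^{-\Lambda(t-s)}$.*

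*Proof.* We have $\|H_t\|\le C\kappa$, and all times are $O(L)$. So by (1.4), the bounds on $\Psi$ follow from those on $J$. All rates are bounded, so an interval of length $O(\log L)$ costs only a factor $L^C$. The source in ($\star$) is at most $Cn_i^3$, and acts as an additional rate $O(n_i^2)$.

By (E1), all neurons reach a small neighborhood of $\mathsf P$ at a constant time $t^\sharp$, with $|u_2|,|u_3|,|\alpha|\le CL/\sqrt d$. There, each rate differs from its value at $\mathsf P$ by $O(|u_2|+|u_3|+n+\kappa)$. Hence the maxima of $n$, $|u_3|$ and $|\alpha|$ decay exponentially, and $\|u_2\|\le CL\omega_2$, up to time $t_0-2\log L$. The integrated error in the rates is $O(1)$.

Next, while $\|u_3\|+\|z\|\le1/L$, the angle of each neuron on the circle $\{u_3=n=0\}$ solves the one-dimensional flow (3.1) up to an error $O(1/L)$. The zeros $\mathsf A,\mathsf P,\mathsf B$ of this flow are simple. Outside their $C/L$-neighborhoods, the motion is monotone, with speed comparable to the distance from the zeros. Therefore

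$$\int\mathrm{dist}(w_i,\{\mathsf A,\mathsf P,\mathsf B\})\,dt\le C.$$

The table now gives the bounds on $J$, including the sharper bound outside $\mathcal N$. The resulting bounds on $u_3$ and $z$ show that this regime lasts until $t_1-C\log L$.

After $t_1$, Proposition 4(4) and $\alpha Q'(\alpha)\ge0$ give $D_t(i)\le\gamma+C\kappa$. □

### 3.4 The Path of a Regular Neuron

We need a quantitative form of the usual passage near a saddle.

**Lemma 6.** *Let $X$ be a smooth vector field on a sphere. Let $\mathsf O$ be a hyperbolic equilibrium with one unstable direction, of rate $\lambda$. Let $\zeta$ be a coordinate that vanishes at $\mathsf O$ and satisfies $\dot\zeta=a\zeta$ along $X$, where $a$ is smooth and $a(\mathsf O)=\lambda$. Suppose the unstable branch $\Gamma$ with $\zeta>0$ converges to a hyperbolic sink at which $\zeta>0$. Normalize time so that $\zeta(\Gamma(t))\sim e^{\lambda t}$ as $t\to-\infty$.*

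*Let $x(t)$ be a curve on an interval $[s,s']$ of length $O(L)$, with $\mathrm{dist}(x(s),\mathsf O)\lesssim\kappa$ and $\zeta(x(s))>0$. Put $T:=s-\lambda^{-1}\log\zeta(x(s))$. Suppose that, for a sufficiently small $\delta'\ge0$,*

$$|\dot x-X(x)|\le\tilde O(\kappa)+\delta'\zeta^2,\qquad|\dot\zeta-a(x)\zeta|\le\tilde O(\kappa)e^{\lambda(t-T)}+\delta'\zeta^2.$$

*Then on $[s,s']$,*

$$x(t)=\Gamma(t-T)+\tilde O(\kappa)+O(\delta'),\qquad\zeta(x(t))\ge c\min(1,e^{\lambda(t-T)}).$$

*Proof.* In a small fixed neighborhood of $\mathsf O$, define $\vartheta(t)$ by $\zeta(\Gamma(\vartheta))=\zeta(x(t))$. Initially $\vartheta=s-T+\tilde O(\kappa)$. As long as $|\vartheta-(t-T)|\le1$, the coordinate $\zeta$ increases exponentially. The local unstable manifold attracts exponentially, so $x$ stays within $\tilde O(\kappa)+C\delta'\zeta^2$ of it. It follows that

$$\dot\vartheta=\frac{\dot\zeta}{a(\Gamma(\vartheta))\zeta}=1+\tilde O(\kappa)+O(\delta'\zeta).$$

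Since $\int\zeta\,dt\le C$, we get $\vartheta=t-T+\tilde O(\kappa)+O(\delta')$ until $x$ leaves the neighborhood. It then takes bounded time to approach the sink, after which errors contract. □

Let $\Gamma_+$ and $\Gamma_-$ be the orbits from $\mathsf B$ to $\mathsf E$ and to $\mathsf E'$, normalized as in Lemma 6.

**Lemma 7.** *Every neuron in $\mathcal A$ enters $\mathcal N$ by time $t_0+O(\log L)$. For a suitable constant $c_*$, every regular neuron with $u_{i,2}(0)>0$ satisfies $T_i=t_1+O(\log L)$ and*

$$(u_i,n_i)(t)=\Gamma_\pm(t-T_i)+\tilde O(\kappa),\qquad t_0+W/2\le t\le t_2,$$

*where $\pm$ is the sign of $u_{i,3}(0)$.*

*Proof.* Until $t_c$, the neuron follows the orbit of $(0,1)$ to within $\tilde O(\kappa)$. By Lemma 5 and regularity, the interaction changes $u_{i,2}$ by a relative error $\tilde O(\kappa)$. Hence

$$\log|u_{i,2}(t_c)|=\log|u_{i,2}(0)|+t_c+\mathrm{const}+\tilde O(\kappa).$$

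On $[t_c,t_0+W/2]$, both $u_3$ and $n$ are at most $d^{-c}$. Project onto the circle $\{u_3=n=0\}$ and apply Lemma 6 at $\mathsf P$, with $\zeta=\pm u_2$ and $\delta'=0$. Its second hypothesis follows from $\|u_2\|\lesssim\omega_2$. So the neuron follows a branch of $\mathsf P$, with time shift

$$T_i'=-\log|u_{i,2}(0)|+\mathrm{const}+\tilde O(\kappa)=t_0+O(\log L).$$

This proves the claim for $\mathcal A$.

If $u_{i,2}(0)>0$, we integrate the rate of $u_3$ along this path up to $s=t_0+W/2$. The interaction is again a relative error $\tilde O(\kappa)$, so

$$\log|u_{i,3}(s)|=\log|u_{i,3}(0)|-NT'_i+(s-T_i')+\mathrm{const}+\tilde O(\kappa).$$

Project onto $\{n=0\}$ and apply Lemma 6 at $\mathsf B$, with $\zeta=\pm u_3$, on $[s,t_2]$. The time shift is $(N+1)T_i'-\log|u_{i,3}(0)|+\mathrm{const}+\tilde O(\kappa)$, as claimed. □

## 4 Fast Recovery II: Volterra Approach

### 4.1 The Propagator Is Nearly Rank One

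Define a linear functional and a vector by

$$\mu(\xi):=\frac{\omega(t_c)}{\omega(t_1)}\,\mathbb E_j(\Psi_{t_1,t_c}\xi)_j,\qquad\mathbf c:=\Psi_{t_2,t_c}\mathbf 1.$$

Lemma 5 gives $|\mu(\xi)|\lesssim\|\xi\|$. All entries of $J$ are positive, and $J_{t_1,t_c}(j)\gtrsim\omega(t_1)/\omega(t_c)$ for $j\in\mathcal A$. Hence $\mu(\mathbf 1)\gtrsim1$.

**Proposition 8.** *For every $\xi\in\mathbb R^m$,*

$$\Big\|\Psi_{t_2,t_c}\xi-\frac{\mu(\xi)}{\mu(\mathbf 1)}\mathbf c\Big\|\lesssim e^{-W/4}\|\xi\|.$$

*Proof.* After subtracting a multiple of $\mathbf 1$, we may assume that $\mu(\xi)=0$ and $\|\xi\|\lesssim1$. Fix a neuron $a\in\mathcal A$ and put $\Delta_j(t):=|w_j(t)-w_a(t)|$. Before neuron $j$ enters $\mathcal N$, it contracts faster than $\omega$ by a rate of $1$. Afterwards, $\Delta_j$ contracts. Thus

$$\Delta_j(t)J_{t,s}(j)\lesssim e^{-(t-s)/2}\,\frac{\omega(t)}{\omega(s)},\qquad t_0\le s\le t\le t_1.\tag{4.1}$$

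Put $x(t):=\frac{\omega(t_c)}{\omega(t)}\Psi_{t,t_c}\xi$, $\bar x:=\mathbb E_jx_j$ and $I:=\max_j\Delta_j|x_j|$. Replacing $w_j$ by $w_a$ in the coefficients gives

$$\|H_tx\|\le C\kappa(|\bar x|+I),\qquad D_t(j)=D_t(a)+O(\Delta_j).\tag{4.2}$$

Therefore, on $[t_0,t_1]$,

$$\dot{\bar x}=\big(D_t(a)+\Lambda-1+O(\kappa)\big)\bar x+O(I).$$

The coefficient of $\bar x$ has absolute integral $O(\log L)$, and $\bar x(t_1)=\mu(\xi)=0$. We integrate this equation backwards, and bound $I$ forwards using Duhamel's formula and (4.1):

$$|\bar x(t)|\lesssim\int_t^{t_1}I(s)\,ds,\qquad I(t)\lesssim e^{-(t-t_0)/2}+\kappa\int_{t_0}^te^{-(t-s)/2}\big(|\bar x|+I\big)\,ds.$$

Thus $I_*:=\sup_te^{(t-t_0)/4}I(t)$ satisfies $I_*\lesssim1+\kappa I_*$. So $I(t_1)\lesssim e^{-W/4}$.

Let $x'$ be the restriction of $x(t_1)$ to the neurons that lie in $\mathcal N$ at time $t_1$. The other neurons have $\Delta_j\ge c$. Hence $\|x(t_1)-x'\|$ and $|\mathbb E_jx_j'|$ are $\tilde O(e^{-W/4})$.

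On the support of $x'$, the distances $\Delta_j$ no longer increase, and $J_{t,t_1}(a)\le1$. By (4.2), the array $J_{t,t_1}(a)x'$ therefore solves the linear system with residual $\tilde O(e^{-W/4})$. Duhamel's formula and Lemma 5 give

$$\|\Psi_{t_2,t_1}x(t_1)\|\lesssim1+e^{-W/4}\,\omega(t_2)/\omega(t_1).$$

Multiplying by $\omega(t_1)/\omega(t_c)=\omega(t_1)/\omega(t_2)\le e^{-W}$ finishes the proof. □

**Lemma 9.** *We have $\|\mathbf c\|\lesssim\kappa$. There is a constant $c_1>0$ such that, for all $i\in\mathcal B$,*

$$\mathbf c_i=-c_1\kappa\,\mu(\mathbf 1)\,e^{-(\gamma+\Lambda-1)(T_i-t_1)}\big(1+\tilde O(\kappa)\big).$$

*Proof.* Iterating (1.4) once gives

$$\mathbf c_i=J_{t_2,t_c}(i)-\kappa\int_{t_c}^{t_2}J_{t_2,s}(i)\,\mathbb E_j\big[q'(w_i^\top w_j)J_{s,t_c}(j)\big]\,ds+\tilde O(\kappa^2).\tag{4.3}$$

The first term is $\tilde O(e^{-W})$ for every $i$. Indeed, a neuron outside $\mathcal N$ at time $t_1$ has contracted by an extra factor $\tilde O(e^{-W})$, and a neuron inside never expands. Hence $\|\mathbf c\|\lesssim\kappa$.

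Let $i\in\mathcal B$. By the last claim of Lemma 5, the times $s\le t_0+W/2$ contribute $\tilde O(e^{-W/2})$ to the integral. For later $s$, the bound (4.1) and the same two cases give

$$\Delta_j(s)J_{s,t_c}(j)\lesssim e^{-W/4}\omega(s)/\omega(t_c).$$

At these times $w_a=\mathsf A+O(\kappa)$. So $\bar J(s):=\mathbb E_jJ_{s,t_c}(j)$ solves $\dot{\bar J}=(1-\Lambda)\bar J$ up to an error $\tilde O(\kappa)\omega(s)/\omega(t_c)$, and

$$\mathbb E_j\big[q'(w_i^\top w_j)J_{s,t_c}(j)\big]=q'(w_i^\top\mathsf A)\,\bar J(t_1)e^{(1-\Lambda)(s-t_1)}+\tilde O(\kappa)\frac{\omega(s)}{\omega(t_c)}.$$

Insert this and Lemma 7 into (4.3), shift $s$ by $T_i$, and use $\bar J(t_1)e^{\gamma(t_2-t_1)}=\mu(\mathbf 1)$. We obtain the claim with

$$c_1=\int_{\mathbb R}q'\big(\Gamma_+(s)^\top\mathsf A\big)\exp\Big((1-\Lambda-\gamma)s+\int_s^\infty\big(r(\Gamma_+(t))-\gamma\big)dt\Big)ds.$$

The integrand is of order $e^s$ at $-\infty$ and decays exponentially at $+\infty$. So the integral converges, and extending its range to $\mathbb R$ costs $O(d^{-c})$. It is positive because $q'>0$. □

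### 4.2 The Empirical Mean Is Not Too Small

Apply $\mu$ coordinatewise, and define $S:=\mu(z(t_c))/\omega(t_c)\in\mathbb R^{d-3}$. Then $|S|\lesssim1$. The next lemma is the step that has no analogue at infinite width, where $S=0$.

**Lemma 10.** *With probability $1-o(1)$, if (E1)–(E3) hold then $|\theta^\top S|\ge d^{-K_1}$.*

*Proof.* We first replace $\mu$ by a functional that does not depend on $z(t_c)$. Run the $m$-neuron system on $\{n=0\}$ from time $t_c$, starting from the points with the same coordinates $(u_{i,2},u_{i,3})(t_c)$ and with $u_1>0$. Let $\mu^0$ be the functional defined from its coefficients.

On $[t_c,t_1]$, the true directions $u_i/|u_i|$ solve this system up to an error $\tilde O(d^{-\Lambda/2})$. By Grönwall's inequality, the two trajectories differ by at most $\tilde O(d^{-\Lambda/2})e^{(C_N+1)t_1}\le d^{-\Lambda/4}$, provided $\Lambda$ is large. Duhamel's formula then gives $\|\mu-\mu^0\|\lesssim d^{-\Lambda/4}$.

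Next we show that the state at time $t_c$ has a smooth density. For $t\in[t^\sharp,t_c]$, use the coordinates

$$X_i:=\big(d^{1/3}e^{-t}u_{i,2},\ e^{Nt}u_{i,3},\ e^{\Lambda t}z_i\big).$$

These are bounded under (E1). Each block satisfies an equation of the form ($\star$), with its linear rate at $\mathsf P$ removed. The original coordinates are obtained from $X$ by multiplying by factors of size at most $\max(d^{-1/12},e^{-t})$. Hence the first two derivatives of the vector field for $X$ are $O(\kappa+d^{-1/12}+e^{-t})$, which has bounded integral.

Let $\Theta$ be the injective map from the initial data to $X(t_c)$. It follows that $D\Theta$, $(D\Theta)^{-1}$ and $D^2\Theta$ have norm at most $d$ on (E1).

Multiply the initial law by a smooth cutoff that is supported in (E1), equals one with probability $1-o(1)$, and has derivative at most $m\sqrt d$. Let $\pi$ be the density of its image under $\Theta$. Let $\mathbf v$ be the direction that adds $\theta$ to the $z$-block of every neuron, so that $\|\mathbf v\|=1$. The derivative of $\log|\det D\Theta|$ is a trace in dimension at most $md$, so it is at most $md^3$. The change of variables formula gives

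$$\|\partial_{\mathbf v}\pi\|_{L^1}\le d\,(m\sqrt d+md^3)\le2md^4.$$

On each line parallel to $\mathbf v$, the function $Y:=\mu^0(\alpha(t_c))/\omega(t_c)$ is affine with slope $\mu^0(\mathbf 1)$. On such a line, $\sup\pi\le\frac12\int|\partial_{\mathbf v}\pi|$. Therefore

$$\int\pi\,\mathbf 1\big\{|Y|\le2d^{-K_1},\ \mu^0(\mathbf 1)\ge1/d\big\}\le2d^{1-K_1}\|\partial_{\mathbf v}\pi\|_{L^1}\le4/d.$$

Under (E1)–(E3) we have $\mu^0(\mathbf 1)\gtrsim1$ and $|Y-\theta^\top S|\le d^{-K_1}$, which proves the lemma. □

We assume this event from now on, and the rest of the proof is deterministic. Set

$$v:=-S/|S|,\qquad\epsilon:=|\theta^\top v|^{k-1}\gtrsim d^{-(k-1)K_1},\qquad b(t):=e^{\gamma(t-t_*)}.$$

Here $t_*=t_2+O(L)$ is defined by $b(t_2)=c_1\kappa|S|\omega(t_c)$. Write $\hat z_i:=z_i/n_i$.

**Corollary 11.** *At time $t_2$, all neurons satisfy $n_i\lesssim b$ and $|P_vz_i|\le b\epsilon/d$. Each $i\in\mathcal B$ satisfies $|\hat z_i-v|\le\epsilon/d$ and $n_i=e^{\gamma(t_2-\hat T_i)}$, where*

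$$\hat T_i=t_*+\Big(1+\frac{\Lambda-1}\gamma\Big)(T_i-t_1)+\tilde O(\kappa).$$

*Proof.* On $[t_c,t_2]$, the source in ($\star$) is $\tilde O(d^{-\Lambda/2})\omega(t)$. Apply Proposition 8 to the component of $z$ along each unit vector. This gives

$$z_i(t_2)=\omega(t_c)\Big(\frac{\mathbf c_i}{\mu(\mathbf 1)}S+\tilde O(e^{-W/4})\Big).$$

Our choice of $N$ ensures that $e^{-W/4}\le d^{-(k+1)K_1}$. The claims follow from Lemmas 9 and 10. □

## 5 Fast Recovery III: Tilting and Repulsion

Write $\hat z_i=\psi_i\theta+\sqrt{1-\psi_i^2}\,\eta_i$, where $\eta_i$ is a unit vector orthogonal to $\theta$. Put $\psi_0:=\kappa^{1/k}$. From ($\star$),

$$\frac d{dt}\hat z_i=\frac1{n_i}P_{\hat z_i}\Big[Q'(n_i\psi_i)\theta-\kappa\,\mathbb E_l\,q'(w_i^\top w_l)z_l\Big].\tag{5.1}$$

### 5.1 The Neurons Line Up Along $\theta$

For $t\ge t_2$ we have $\frac d{dt}\|z\|\le(\gamma+C\kappa)\|z\|+C\|z\|^3$. Hence $\|z\|\lesssim\min(1,b)$.

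The term $Q$ perturbs the equation (3.1) for $(u_i,n_i)$ by at most $C\delta n_i^3|\psi_i|^k$, where $\delta$ is the constant from Section 3.2. So Lemma 6 applies at $\mathsf E$, with $\zeta=n$ and a small constant $\delta'$. Every $i\in\mathcal B$ therefore has $n_i\gtrsim\min(1,b)$, and enters a small neighborhood of $\mathsf M$ by a common time $t_3'=t_*+O(\log L)$.

We take this neighborhood to be a ball in a norm adapted to the linearization at $\mathsf M$. For small $\delta$ it is forward invariant. In it, $n>1-\varepsilon/2$, and the equation for $u$ contracts at rate at least $2\gamma$. Set $t_3:=t_*+C_2\log L\ge t_3'$, where $C_2$ is a large constant fixed below.

**Lemma 12.** *Suppose $i\in\mathcal B$ has $|\psi_i|\ge\psi_0$ at a time $s\ge t_3$. Then $|\alpha_i(t)|\ge1-\varepsilon$ for all $t\ge s+1/\kappa$, and*

$$\kappa\int_s^{s+T}\sqrt{1-\psi_i^2}\,dt\le C\psi_0^2+C\kappa^2T.$$

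*Proof.* Write $|\psi_i|=\cos\vartheta$. By (5.1), $\dot\vartheta\le-c|\psi_i|^{k-1}\sin\vartheta+C\kappa$. Since $\psi_0^{k-1}\gg\kappa$, the overlap $|\psi_i|$ reaches $1/2$ within time $C\psi_0^{2-k}=C\psi_0^2/\kappa$. After that, $\vartheta$ decays exponentially to $O(\kappa)$. □

On $[t_2,t_3]$, the interaction term in (5.1) is $\tilde O(\kappa)$ for $i\in\mathcal B$, and the term $Q'$ cannot decrease $|\psi_i|$. So if $|\theta^\top v|\ge2\psi_0$, Lemma 12 applies to all of $\mathcal B$, and Theorem 1(1) follows. **From now on we assume $|\theta^\top v|<2\psi_0$.**

For $i,j\in\mathcal B$, put $a_{ij}:=\psi_i-\psi_j$ and $o_{ij}:=|\eta_i-\eta_j|$.

**Lemma 13.** *For all $t\ge t_2$ we have $\|P_vz(t)\|\lesssim\epsilon b(t)$, with a constant independent of $C_2$. At time $t_3$, all pairs in $\mathcal B$ satisfy*

$$|a_{ij}|\le\epsilon L,\qquad o_{ij}\le\epsilon L^{-10},$$

*and separated pairs satisfy $|a_{ij}|\ge c\epsilon/L$.*

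*Proof.* Let $Y:=\|P_vz\|$. Since $|\alpha_l|\le n_l|\theta^\top v|+Y$, equation ($\star$) gives

$$\dot Y\le(\gamma+C\kappa)Y+C\epsilon\|z\|^3+CY^3.$$

We have $\int\|z\|^3/b\,dt\lesssim1$. Together with Corollary 11, this gives $Y\lesssim\epsilon b$ until the bound reaches a constant. That takes time $O(L)$, and afterwards the bound is trivial.

For $i\in\mathcal B$ and $t\le t_3$, it follows that $|\hat z_i-v|\lesssim\epsilon$. Hence $\psi_i=(\theta^\top v)(1+\tilde O(\psi_0^2))$, and $|P_{\hat z_i}z_l|\lesssim\epsilon n_i$ for every $l$. Integrating (5.1), with $Q_k>0$ the coefficient of $\alpha^k$ in $Q$, we find

$$\hat z_i(t_3)=v+kQ_k(\theta^\top v)^{k-1}\tau_i\,\theta+\tilde O(\psi_0\epsilon),\qquad\tau_i:=\int_{t_2}^{t_3}n_i^{k-2}\,dt.$$

On this interval $|\psi_i|^k\le C\kappa$, so Lemma 6 now applies with $\delta'=O(\kappa)$. If $\Gamma$ is the orbit from $\mathsf E$ to $\mathsf M$, then

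$$\tau_i=\int_{-\infty}^{t_3-\hat T_i}n(\Gamma(t))^{k-2}\,dt+\tilde O(\kappa).$$

Thus $\tau_i=O(\log L)$. By Corollary 11, $|\tau_i-\tau_j|\ge c|T_i-T_j|-\tilde O(\kappa)$. All three claims follow. □

### 5.2 Dynamics of a Pair

For $t\ge t_3$, call $i\in\mathcal B$ *active* if $|\psi_i|<2\psi_0$ throughout $[t_3,t]$, and *escaped* otherwise. Let $f(t)$ be the number of escaped neurons divided by $m$, and put

$$\chi(t):=L^{-10}+\mathbb E_l\,\mathbf 1\{l\text{ escaped}\}\sqrt{1-\psi_l^2}.$$

We only consider times $t\le CL/\kappa$. On this horizon, Lemma 12 gives

$$\kappa\int\chi\,dt\le CL^{-9}.\tag{5.2}$$

**Lemma 14.** *Let $C_2$ be large. Suppose $f$ stays below a small constant, and all active pairs have $o_{ij}\le L^{-10}$. Then there is $\lambda_t\in[c,C]$ such that every active pair satisfies*

$$\dot a_{ij}=\big(\kappa\lambda_t+\Phi_{ij}+O(\kappa f)\big)a_{ij}+O(\mathcal E_{ij}),\qquad\dot o_{ij}\le\kappa\lambda_to_{ij}+C\mathcal E_{ij},\tag{5.3}$$

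*where*

$$\mathcal E_{ij}:=\kappa\chi\,(|a_{ij}|+o_{ij})+\kappa\psi_0^2\sup_{t_3'\le s\le t}|\hat z_i-\hat z_j|+\epsilon L^{-10}e^{-\gamma(t-t_3)}.$$

*The coefficients $\Phi_{ij}$ are nonnegative. Any two of them differ by $O(\mathrm{diam}+L^{-10}e^{-\gamma(t-t_3)})$, where $\mathrm{diam}$ is the supremum of $|\hat z_i-\hat z_j|$ over $[t_3',t]$ and over currently active pairs.*

*Proof.* We first bound the effect of $u$. For $|\psi|\le3\psi_0$, the equation for $u$ depends on $\hat z$ with Lipschitz constant $O(\psi_0^{k-1})$. Since it contracts in $u$,

$$|u_i-u_j|\le Ce^{-2\gamma(t-t_3')}+C\psi_0^{k-1}\sup_{t_3'\le s\le t}|\hat z_i-\hat z_j|.\tag{5.4}$$

At $\hat z=\hat z_i$, the derivative of (5.1) in $u$ is $O(|\psi_i|^{k-1}+\kappa\mathbb E_l|P_{\hat z_i}z_l|)$. This is $O(\psi_0^{k-1})$, and by Lemma 13 it is also $\tilde O(\epsilon b)$.

Use the second bound against the first term of (5.4). The product is $\tilde O(\epsilon/b)$, with a constant independent of $C_2$. For large $C_2$, this is at most the last term of $\mathcal E_{ij}$. Use the first bound against the second term of (5.4). As $\psi_0^{2k-2}\le\kappa\psi_0^2$, this gives the middle term of $\mathcal E_{ij}$.

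Now fix $u$ and vary $(\psi,\eta)$ between the two neurons. Decompose $z_l=\alpha_l\theta+\beta_l\eta+\pi_l$ orthogonally, and write $q'_l:=q'(w^\top w_l)$. Then (5.1) becomes

$$\dot\psi=\frac{1-\psi^2}nQ'(n\psi)-\frac\kappa n\,\mathbb E_l\,q_l'\Big[(1-\psi^2)\alpha_l-\psi\sqrt{1-\psi^2}\,\beta_l\Big],\qquad\dot\eta=-\frac{\kappa\,\mathbb E_l\,q'_l\pi_l}{n\sqrt{1-\psi^2}}.$$

The $\psi$-derivative of the first term is $k(k-1)Q_k(n\psi)^{k-2}(1+O(\psi^2))\ge0$. Its value at an intermediate point is $\Phi_{ij}$. The comparison between different pairs follows from smoothness and (5.4).

The Jacobian of the interaction terms equals $\kappa n^{-1}(\mathbb E_lq'_l\beta_l)$ times the identity, with two corrections. One is $O(\kappa\mathbb E_l\alpha_l^2)$ and affects only the $(\psi,\psi)$ entry. The other has norm $O(\kappa\psi_0+\kappa\mathbb E_l|\pi_l|)$. To bound these averages, we split the neurons into four classes.

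- Active neurons have $|\alpha_l|+|\pi_l|=O(L^{-10})$ and $\beta_l\ge c$.
- Escaped neurons have $|\pi_l|\le\sqrt{1-\psi_l^2}$, and their total mass is $f$.
- Regular neurons outside $\mathcal B$ are trapped near $\mathsf A$ or $\mathsf E'$ by Lemma 7, so $n_l=O(\kappa)$.
- Irregular neurons have total mass at most $L^{-10}$.

Hence $\mathbb E_l|\pi_l|\le C\chi$ and $\mathbb E_l\alpha_l^2\le f+C\chi$.

Define $\lambda_t$ as the value of $n^{-1}\mathbb E_lq'_l\beta_l$ at one active neuron. By (5.4) and the choice of $C_2$, this value varies by $O(L^{-10})$ among the points considered. The active neurons have mass at least $1/10$, and $q'\ge c>0$. So $\lambda_t\ge c$ when $f$ is small. □

### 5.3 Proof of Theorem 1(1)

We show that a constant fraction of the neurons reach $|\psi|\ge\psi_0$ by time $CL/\kappa$. Lemma 12 then gives the theorem, since $CL/\kappa\le L^{p+2}$ for large $d$, even after undoing the constant rescaling of time.

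**Step 1: All differences grow by a common factor.** Let $\Phi_t$ be the coefficient $\Phi_{ij}$ of one fixed pair, and put

$$\mathcal G(t):=\exp\int_{t_3}^t(\kappa\lambda_s+\Phi_s)\,ds\ \ge\ e^{c\kappa(t-t_3)}.$$

Let $t_4$ be the first time $t\ge t_3$ at which $\epsilon\mathcal G(t)\ge\kappa^2$ or some neuron has escaped. Since $\epsilon\ge d^{-C}$, we have $t_4\le CL/\kappa$ as long as Lemma 14 applies.

On $[t_3,t_4)$ we have $f=0$, and we bootstrap the bound $|a_{ij}|+o_{ij}\le3L\epsilon\mathcal G$. Under this bound, $\mathrm{diam}\lesssim\kappa^2$. So Lemma 14 applies, and $\int|\Phi_{ij}-\Phi_t|\,dt\le L^{-9}$. Dividing (5.3) by $\mathcal G$, and using (5.2) and $\Phi_t\ge0$, gives

$$a_{ij}(t)=\mathcal G(t)\big(a_{ij}(t_3)+O(\epsilon L^{-8})\big),\qquad o_{ij}(t)\le C\epsilon L^{-8}\mathcal G(t).\tag{5.5}$$

This closes the bootstrap. In particular, all overlaps $\psi_i$ in $\mathcal B$ are within $\psi_0$ of each other up to time $t_4$. If some neuron has escaped at $t_4$, then all of $\mathcal B$ has $|\psi_i|\ge\psi_0$, and we are done.

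Otherwise, put $\bar a(t_4):=\epsilon\mathcal G(t_4)/L$, which lies in $[\kappa^2/L,\psi_0]$. By (5.5) and Lemma 13, at time $t_4$,

$$o_{ij}\le CL^{-7}\bar a\ \text{ for all pairs},\qquad|a_{ij}|\ge c\bar a\ \text{ for separated pairs}.\tag{5.6}$$

**Step 2: A constant fraction escapes.** Let $C_3$ be the constant in the term $O(\kappa f)$ of (5.3). For a small $c_0\le1/10$, define

$$\bar a(t):=\bar a(t_4)\exp\Big(\kappa\int_{t_4}^t(\lambda_s-C_3c_0)\,ds\Big),$$

and let $t_5$ be the time at which $\bar a=\sqrt{\psi_0}$. As long as Lemma 14 applies, $\kappa(t_5-t_4)\le Cp\log L$. We choose $c_0$, depending on $p$, so small that $\exp(C_3c_0\kappa(t_5-t_4))\le L$. Suppose for a contradiction that $f\le c_0$ throughout $[t_4,t_5]$.

For an active pair, let $M_{ij}:=|a_{ij}|+\bar a$. We bootstrap the bounds

$$o_{ij}\le M_{ij},\qquad M_{ij}(s)\le2M_{ij}(t)\quad\text{for }t_4\le s\le t.$$

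They imply $o_{ij}\le4\psi_0+\sqrt{\psi_0}\le L^{-10}$, so Lemma 14 applies. Together with Step 1, they also show that the supremum in $\mathcal E_{ij}$ is $\tilde O(M_{ij})$. Since $M_{ij}\ge\epsilon/L$, the ratio $e_{ij}:=\mathcal E_{ij}/M_{ij}$ has integral at most $CL^{-9}$. By (5.3) and $\Phi_{ij}\ge0$,

$$\dot M_{ij}\ge\big(\kappa(\lambda_t-C_3c_0)-Ce_{ij}\big)M_{ij},\qquad\frac d{dt}\frac{o_{ij}}{M_{ij}}\le C_3c_0\kappa\,\frac{o_{ij}}{M_{ij}}+Ce_{ij}.$$

The first inequality improves the second bootstrap bound. The second, with (5.6) and the choice of $c_0$, gives $o_{ij}/M_{ij}\le CL^{-6}$. This closes the bootstrap.

Finally, (5.3) gives

$$\frac d{dt}\frac{|a_{ij}|}{\bar a}\ge-Ce_{ij}\Big(1+\frac{|a_{ij}|}{\bar a}\Big).$$

By (5.6), a separated pair that is still active at time $t_5$ would have $|a_{ij}|\ge c\sqrt{\psi_0}/2>4\psi_0$, which is impossible. But at least $m/10\ge2$ neurons are active at time $t_5$, and by (E3) two of them are separated. This is a contradiction.

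Hence more than $c_0m$ neurons escape by time $CL/\kappa$, which completes the proof. □
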